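# Additive gaps for partition constrained covering inside a host graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be a symmetric crossing supermodular function on an $n$-element set, $\mathcal P$ a partition of this set, and $H$ a host graph. We seek a smallest multigraph that covers $p$ and uses only edges of $H$ joining different classes of $\mathcal P$. Bernáth, Grappe, and Szigeti solved this problem for complete $H$. Unless their dimension bound dominates, the optimum then exceeds the rounded-up value of the cut relaxation by at most one. We determine the hereditary classes of host graphs for which an additive constant survives. We assume that the flat subpartitions of $p$ have bounded size, which holds for $k$-edge-connectivity augmentation of graphs with $k\ge2$. The worst gap is bounded if the class excludes a semi-induced matching and a semi-induced half graph. It is $\Omega(\log n)$ and $o(n)$ if only a matching is excluded, and $\Theta(n)$ otherwise. Under the same assumption, the worst gap for $t$ simultaneous partition constraints is $2^{\Theta(t)}$. All lower bounds hold already for edge-connectivity augmentation of graphs, with $k$ growing with $n$ in the logarithmic one.

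**Key words.** edge-connectivity augmentation, splitting off, integrality gap, fooling set

**AMS subject classifications.** 05C40, 05C85, 90C27

## 1. Introduction.

In *global edge-connectivity augmentation*, a graph has to be made $k$-edge-connected, $k\ge2$, with as few new edges as possible. Watanabe and Nakamura [15] proved that the *subpartition lower bound* is attained, and Frank [6] derived this by splitting off. Benczúr and Frank [2] passed to the *covering of a symmetric crossing supermodular function* $p$. There the subpartition bound $\alpha_p$ is joined by a second bound $\dim(p)-1$, which reflects the number of edges in a spanning tree.

Bang-Jensen et al. [1] imposed a *partition constraint*: no new edge may lie inside a class of a given partition. This creates a third bound $\beta_p$. Bernáth, Grappe, and Szigeti [3] unified these results. They showed that the optimum is $\max\{\alpha_p,\beta_p,\dim(p)-1\}$ or one more, and they characterized the second case. Jordán [10] treated other side constraints on splitting off.

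Both $\alpha_p$ and $\beta_p$ are at most the rounded-up value of the *cut relaxation*. So, apart from the dimension bound, a partition constraint costs only an additive constant over the fractional optimum. If the new edges must come from an arbitrary *host graph*, the loss can be a constant factor, already for tree augmentation [4]. Additive guarantees are known for arbitrary hosts in the $k$-edge-connected spanning subgraph problem [8, 11], but they give up some of the connectivity.

In this paper we locate the boundary between these two behaviors. We combine a partition constraint with a host graph from a hereditary class and prove a trichotomy (Theorem 19). The worst additive gap is

- bounded, if the class has neither large semi-induced matchings nor large semi-induced half graphs;
- $\Omega(\log n)$ and $o(n)$, if it has large half graphs but no large matchings;
- $\Theta(n)$, if it has large matchings.

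We also prove that with $t$ simultaneous partition constraints the worst gap is $2^{\Theta(t)}$, independently of $n$ and of the values of $p$ (Theorem 20).

The upper bounds assume that the *flat subpartitions* of $p$, defined in section 2, have bounded size. This holds for $k$-edge-connectivity augmentation, $k\ge 2$, of graphs and of hypergraphs of bounded rank. The assumption cannot be dropped, even if the dimension bound is added to the relaxation; see section 5.3.

Several ideas are borrowed. We round one binary digit at a time, as Lovász, Spencer, and Vesztergombi [12] do. The analysis of dangerous sets in Lemma 7 adapts [3, Claims 23 and 24]. The logarithmic example encodes the three permutations of Newman and Nikolov [14]. Such permutations were earlier linked to additive rounding in bin packing [5, 13].

Sections 2 and 3 contain definitions and splitting off tools. We prove the upper bounds in section 4, and the lower bounds and the main theorem in section 5. Applications and an algorithm follow in sections 6 and 7.

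## 2. Definitions.

**Set functions.** Let $|V|=n$. Set functions are integer valued and vanish on $\emptyset$. A set $X$ is *positive* for $p$ if $p(X)>0$. Throughout, $p$ and $q$ are *symmetric crossing supermodular* in the sense of [3]. Equivalently, $p(X)=p(V\setminus X)$, and positive sets $X,Y$ satisfy

$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)\quad\text{if }X\cap Y\neq\emptyset,\ X\cup Y\ne V,\tag{1}$$

$$p(X)+p(Y)\le p(X\setminus Y)+p(Y\setminus X)\quad\text{if }X\not\subseteq Y,\ Y\not\subseteq X.\tag{2}$$

A subpartition $\{W_1,\dots,W_\ell\}$ of $V$ with $\ell\ge4$ is *flat* if $p(W_i)=p(W_i\cup W_j)=1$ for all $i\ne j$. For $w\ge3$, we call $p$ *$w$-plain* if no flat subpartition has more than $w$ members. Every even-valued function is $3$-plain.

**Host graphs.** Graphs may have parallel edges. For a graph $F$, we write $|F|$ for its number of edges and $d_F(X)$ for the number of edges leaving $X$. The graph $F$ *covers* $p$ if $d_F\ge p$. Given a simple graph $H$ on $V$, an *$H$-graph* consists of copies of edges of $H$. Let $\mathrm{OPT}(p,H)$ be the least size of an $H$-graph covering $p$, and let

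$$\mathrm{LP}(p,H)=\min\{x(E(H)) : x\in\mathbb R_+^{E(H)},\ x(\delta(X))\ge p(X)\text{ for all }X\subseteq V\}.$$

We consider only feasible instances and put $\mathrm{gap}(p,H)=\mathrm{OPT}(p,H)-\mathrm{LP}(p,H)$. For a partition $\mathcal P$, the graph $H_{\mathcal P}$ arises from $H$ by deleting the edges inside the classes.

**Fooling sets.** An *arc* is an ordered pair $(a,b)$ with $ab\in E(H)$. Its *tail* is $a$ and its *head* is $b$. Arcs $(a_1,b_1),\dots,(a_\ell,b_\ell)$ form

- a *fooling set* if, for all $i\neq j$, at least one of $a_ib_j$ and $a_jb_i$ is not an edge;
- a *semi-induced matching* if $a_ib_j$ is an edge exactly when $i=j$;
- a *semi-induced half graph* if $a_ib_j$ is an edge exactly when $i\ge j$.

The first term comes from communication complexity. Let $\varphi(H)$ and $\nu(H)$ be the largest sizes of a fooling set and of a semi-induced matching. Clearly $\nu\le\varphi$. By Ramsey's theorem, a large fooling set contains a large semi-induced matching or half graph.

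**OBSERVATION 1.** *At most $\nu(H)$ components of $H$ contain an edge, and each has diameter at most $3\nu(H)$. Moreover, $\varphi(H_{\mathcal P})\le4\varphi(H)$ and $\nu(H_{\mathcal P})\le4\nu(H)$.*

*Proof.* Edges from different components form a semi-induced matching, and so does every third edge of a shortest path. For the last claims, color the classes of $\mathcal P$ red or blue at random. An arc of $H_{\mathcal P}$ goes from red to blue with probability $1/4$, and $H$ agrees with $H_{\mathcal P}$ on red–blue pairs. ∎

**Hubs and systems.** A *hub* is an ordered pair $g=(A,B)$ of multisets of vertices, its *sides*. The sides have the same positive cardinality, the *size* of $g$. It is an *$H$-hub* if $ab\in E(H)$ for all $a\in A$, $b\in B$. Edges are identified with hubs of size one.

A *system* $D$ is a finite family $S$ of hubs. We view it as a bipartite graph on $V\cup S$, in which a hub is joined to the elements of both its sides. Its *cost* is the sum of the sizes. An *$H$-system* has only $H$-hubs.

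The *trace* of $Y\subseteq V\cup S$ is $Y\cap V$. Put $q(Y)=q(Y\cap V)$ and $s(Y)=d_D(Y)-q(Y)$. The system *covers* $q$ if $s\ge0$. A positive set with $s(Y)=0$ is *tight*. For positive $Y,Z$ whose traces satisfy the condition of (1) or of (2), respectively, we have

$$s(Y)+s(Z)\ge s(Y\cap Z)+s(Y\cup Z),\tag{3}$$

$$s(Y)+s(Z)\ge s(Y\setminus Z)+s(Z\setminus Y)+2\bar d(Y,Z).\tag{4}$$

Here $\bar d(Y,Z)$ counts the edges from $Y\cap Z$ to the complement of $Y\cup Z$. At least one of (3) and (4) applies to any two positive sets.

For $X\subseteq V$, let $m_g(X)$ be the number of edges from $g$ to $X$, and let $d_g(X)=\min\{m_g(X),m_g(V\setminus X)\}$. This function is symmetric and submodular, so $-d_g$ satisfies (1) and (2). The system covers $q$ if and only if $\sum_g d_g\ge q$.

**Operations.** Two $H$-hubs $(A,B)$ and $(A',B')$ are *compatible* if $(A+A',B+B')$ is an $H$-hub. *Merging* replaces pairwise compatible hubs by their sum. It contracts nodes of $S$, so it preserves covering. *Splitting off* $ab$ from $(A,B)$ removes $a$ from $A$ and $b$ from $B$, and adds the edge $ab$. Both operations preserve the cost and the degrees in $V$.

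A hub is *small* if its size is at most $8$. Put $K=2w^2+2$. Let $\rho=\rho_w(H)$ be the least integer such that any $\rho$ ordered triples of small $H$-hubs include $K$ triples that are pairwise compatible in each of the three positions.

## 3. Preliminaries.

### 3.1. Compatible hubs, flat subpartitions, and extreme points.

**LEMMA 2.** *We have $\rho_w(H)\le2^{O(\varphi(H)+w^2)}$. If $H$ consists of the pairs separated by each of $t$ partitions, then $\rho_w(H)\le K2^{48t}$.*

*Proof.* List each side of a small hub as a sequence of length $8$, repeating elements if necessary. A triple then gives a list of $192$ arcs. Color a pair of triples by the first position where their arcs are incompatible, or by $0$ if there is none. A clique of nonzero color gives a fooling set. A clique of color $0$ consists of compatible triples. The multicolor Ramsey bound proves the first claim.

For the second, color the classes of every partition red or blue at random, independently for the three positions. Keep a triple if, in each position, its first side is red and its second side is blue in all $t$ partitions. No class meets both sides of a hub, so a triple is kept with probability at least $2^{-48t}$. The kept triples are pairwise compatible. ∎

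**LEMMA 3.** *Let $r=q-\sum_g d_g$ for some family of hubs. Let $W_1,\dots,W_\ell$, $\ell\ge4$, be disjoint sets with $r(W_i)=c>0$ and $r(W_i\cup W_j)\ge c$ for $i\ne j$. Then $q(W_i)=q(W_i\cup W_j)=c$ for $i\ne j$.*

*Proof.* For distinct $i,j,k$, inequality (2) for $r$ and the sets $W_i\cup W_j$, $W_i\cup W_k$ must be an equality. Hence every hub $g$ satisfies

$$d_g(W_i\cup W_j)+d_g(W_i\cup W_k)=d_g(W_j)+d_g(W_k).\tag{5}$$

Fix $g$ and number the sets so that $\mu_i=m_g(W_i)$ is nonincreasing. For $(i,j,k)=(2,3,4)$, the left side of (5) is at least $2(\mu_2+\mu_4)$ and the right side is at most $\mu_2+\mu_4$. Thus $\mu_2=0$. Now $(i,j,k)=(1,3,4)$ gives $d_g(W_1)=0$. So $d_g$ vanishes on all the sets in question, and $q=r=c$ on them. ∎

**COROLLARY 4.** *Let $G$ be a graph. If $p$ is $w$-plain, then so is $p-d_G$. In particular, for $k\ge2$, the function equal to $k-d_G$ on nonempty proper subsets is $3$-plain.*

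**LEMMA 5.** *The cut relaxation has an optimal solution with at most $2n$ nonzero entries.*

*Proof.* Take an optimal extreme point $x$. Consider the positive sets that avoid a fixed vertex and whose constraints hold with equality. They can be uncrossed by (1), and a set with $x(\delta(X))=0$ contributes the zero vector on the support of $x$. The standard argument [9] therefore shows that $x$ is determined on its support by a laminar family. Such a family has at most $2n$ members. ∎

### 3.2. Splitting off.

Let $D$ cover $q$, and let $h=(A,B)$ be an $H$-hub of $D$. Put $m=m_h$, $r=q-\sum_{g\ne h}d_g$, and $\sigma=m-r$. Then $\sigma(X)$ is the least value of $s$ on a set with trace $X$ that avoids $h$. Since $\sigma(V\setminus X)\ge0$ and $r$ is symmetric,

$$m(X)\le |A|+\sigma(X)/2.\tag{6}$$

For $r$-positive sets, under the conditions of (1) and (2), respectively,

$$\sigma(X)+\sigma(Y)\ge\sigma(X\cap Y)+\sigma(X\cup Y),\tag{7}$$

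$$\sigma(X)+\sigma(Y)\ge\sigma(X\setminus Y)+\sigma(Y\setminus X)+2m(X\cap Y).\tag{8}$$

Splitting off $c$ copies of $ab$ preserves covering unless some $X$ containing $a$ and $b$ has $\sigma(X)<2c$.

**LEMMA 6.** *If $q$ and all degrees of $D$ are even, then some edge can be split off from $h$ so that $q$ remains covered.*

*Proof.* Here $\sigma$ is even. Fix $a\in A$. If no $b\in B$ works, then each pair $a,b$ lies in a set with $\sigma=0$. These sets are $r$-positive, so they form a chain by (8). The largest contains $a$ and all of $B$, contrary to (6). ∎

**LEMMA 7.** *Let $c\in\{1,2\}$ and $q=cp$, where $p$ is $w$-plain, and let all degrees of $D$ be divisible by $c$. Call $c$ copies of a vertex in a side of $h$ a bundle. Suppose that each side contains $L\ge w^2$ disjoint bundles and that $|A|\le cL+2$. Then $c$ copies of some edge can be split off from $h$ so that $q$ remains covered.*

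*Proof.* Suppose not, and fix the $2L$ bundles. Call $X\subseteq V$ *dangerous* if it contains at least two of them and $\sigma(X)\le c$. Such a set is $r$-positive. As $c$ divides $\sigma$, any two bundles from opposite sides lie in a dangerous set. By (8), two maximal dangerous sets share at most one bundle.

We first show that no bundle lies in $w$ maximal dangerous sets $X_1,\dots,X_w$. Each $X_i$ would contain a further bundle that lies in no other $X_j$. As $w\geq 3$, no two of these sets cover $V$. Maximality gives $\sigma(X_i\cup X_j)\ge2c$. Hence (7) and (8) yield

$$\sigma(X_i)=m(X_i\cap X_j)=c,\quad \sigma(X_i\cap X_j)=\sigma(X_i\setminus X_j)=0,\quad \sigma(X_i\cup X_j)=2c.$$

For distinct $i,j,k$, inequality (7) shows that $(X_i\cap X_j)\cup X_k$ is dangerous, so it equals $X_k$. All pairwise intersections are therefore the same set $C$. Put $P_i=X_i\setminus C$.

Inequality (8) for the $r$-positive sets $X_i\cup X_j$ and $X_i\cup X_k$ gives $m(X_i)\le2c$, so $m(P_i)=c$. Thus $r$ equals $c$ on $C$, $P_i$, $C\cup P_i$, and $C\cup P_i\cup P_j$. Inequality (2) for $X_i\cup X_j$ and $X_k$ now gives $r(P_i\cup P_j)\ge c$. By Lemma 3, $\{C,P_1,\dots,P_w\}$ is flat for $p$, a contradiction.

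So every bundle lies in at most $w-1$ maximal dangerous sets. Looking at one bundle of $A$, we find a maximal dangerous set $X$ with at least $L/(w-1)>w+1$ bundles of $B$. If a bundle of $A$ were outside $X$, the maximal dangerous sets through it would cover at most $w-1$ of these. Hence $X$ contains all bundles of $A$, and $m(X)>cL+4$. This contradicts (6). ∎

### 3.3. Exchanging edges between hubs.

A set $Y$ *splits* $Z$ if both $Z\cap Y$ and $Z\setminus Y$ are nonempty.

**LEMMA 8.** *Let $D$ cover $q$, and let $h,h'$ be hubs, possibly equal. Let $Z_1,\dots,Z_4\subseteq(V\cup S)\setminus\{h,h'\}$ be disjoint, and let $u_kh$ and $v_kh'$ be edges of $D$ with $u_k,v_k\in Z_k$. Then there are $i\ne j$ such that, after replacing $u_jh,\ v_ih'$ by $u_ih,\ v_jh'$, we have $s(Y)\ge0$ for every $Y$ that splits no $Z_k$.*

*Proof.* Consider only sets that split no $Z_k$. If $h=h'$, their values do not change. Otherwise, up to complementation, $s(Y)$ decreases only if $Y$ contains $h$ and $Z_i$ and avoids $h'$ and $Z_j$. It then decreases by $2$.

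Call $Y$ *critical* if it is positive, $h\in Y$, $h'\notin Y$, and $s(Y)\le1$. Its *index set* is $\{k:Z_k\subseteq Y\}$. If the lemma fails, then for all $i\neq j$ some index set $I_{ij}$ contains $i$ but not $j$.

Let $Y,Y'$ be critical sets with incomparable index sets. An index lying in both or in neither contributes an edge to $\bar d(Y,Y')$. By (4), the two index sets thus agree on at most one index. Among any three index sets, two agree on at least two of the four indices. So no three index sets are pairwise incomparable.

A minimal nonempty index set is therefore a singleton, since if it contained $i$ and $j$ it would be incomparable with $I_{ij}$ and $I_{ji}$. Take one such set $\{i\}$. A minimal nonempty index set avoiding $i$ is another singleton. These two agree on two indices, a contradiction. ∎

## 4. Upper bounds.

In this section $p$ is $w$-plain. The basic step turns a cover of $2p$ into a cover of $p$ of about half the size.

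### 4.1. Even degrees.

**LEMMA 9.** *Let $F$ be an $H$-graph covering $2p$. Then some $H$-system of cost $|F|$ covers $2p$, has at most $67\rho^2$ vertices of odd degree, and has degree at most $2\lceil d_F(v)/2\rceil$ at every $v\in V$.*

*Proof.* An *improvement* passes to an $H$-system of the same cost that covers $2p$, changing the degrees of some odd vertices by $\pm1$ and no other degree in $V$. Start with $F$ and improve as long as possible. After each step make all hubs small by Lemma 7, applied with $c=1$ to the $3$-plain function $2p$. Let $D$ be the final system and $T$ its set of odd vertices. Suppose that $|T|>67\rho^2$.

For $u\in T$ choose an adjacent hub $h_u$, written with $u$ in its first side. Two tight sets that contain $u$ and avoid $h_u$ have nested traces by (4), so their intersection is tight by (3). Let $X_u$ be the smallest such set, or $V\cup S$ if there is none. For distinct $u,v\in T$ the following hold.

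(a) *If $h_u$ and $h_v$ are compatible, then $v\notin X_u$.* Otherwise replacing $uh_u$ by $vh_u$ is an improvement. Indeed, this lowers $s$ only on the sets that contain $u$ and avoid $v$ and $h_u$, and on their complements. It lowers $s$ by one, and none of these sets is tight.

(b) *If $v\notin X_u$ and $u\notin X_v$, then $X_u\cap X_v=\emptyset$.* By (4), the set $X_u\setminus X_v$ is tight, so it equals $X_u$.

By (a) and (b), every node belongs to $X_u$ for fewer than $\rho$ vertices $u$. Fix $o\in V$, and put $T_0=\{u\in T:o\in X_u\}$ and $T_1=T\setminus T_0$. Then $|T_0|<\rho$.

(c) *If $u,v\in T_1$ and $v\in X_u$, then $X_v\subseteq X_u$.* By (3), the set $X_u\cap X_v$ is tight, so it equals $X_v$.

By (b) and (c), the minimal members of $\{X_u:u\in T_1\}$ are disjoint. There are at least $|T_1|/\rho>66\rho$ of them, and more than $65\rho$ avoid $T_0$. Let $Z=X_u$ be one of the latter. As $d_D(Z)=2p(Z)$ is even, $Z$ contains a second odd vertex $v$. By (c), $X_v=Z$. Assign to $Z$ the vertices $u,v$ and the hubs $h_u,h_v$. Both hubs lie outside $Z$.

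Say that $Z$ *interferes* with another such set $Z'$ if a hub assigned to $Z$ lies in $Z'$ or is assigned to $Z'$. Hubs have degree at most $16$, so $Z$ interferes with at most $32$ sets. Hence some $\rho$ of the sets are free of mutual interference. Among these, eight have pairwise compatible first hubs and pairwise compatible second hubs. Keep four of them, $Z_k\ni u_k,v_k$, such that $h_{u_k}=h_{v_k}$ holds for all $k$ or for none. In the former case $u_k$ and $v_k$ lie in opposite sides, by (a).

Merge the hubs $h_{u_k}$ into $h$ and the hubs $h_{v_k}$ into $h'$, so that $h=h'$ in the former case. Apply Lemma 8. We obtain an $H$-system in which four odd vertices have become even. Let $s'$ be its function $s$. It remains to show that $s'\ge0$, since we then have an improvement.

We have $s'(Z_k)=0$ for all $k$. A subset of $Z_k$ loses at most one edge, and only if it separates $u_k$ from $v_k$. Such a subset was not tight, as $Z_k=X_{u_k}=X_{v_k}$. So $s'\ge0$ on the subsets of each $Z_k$.

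Suppose that $s'(Y)<0$, with $Y$ splitting as few $Z_k$ as possible. Then $Y$ is positive, and by Lemma 8 it splits some $Z_k$. Inequality (3) or (4) gives $s'(Y\cup Z_k)<0$ or $s'(Y\setminus Z_k)<0$, contrary to the choice of $Y$. ∎

### 4.2. Even multiplicities.

**LEMMA 10.** *Let $F$ be an $H$-graph with even degrees that covers $2p$. Then some $H$-graph $2G+F'$ with the same degrees covers $2p$ and has $|F'|<5\rho$.*

*Proof.* Among all such graphs and decompositions, choose one with $|F'|$ minimum. Then $F'$ is simple and has even degrees. Suppose that $|F'|\ge5\rho$. A decomposition of $F'$ into cycles yields $\rho$ edge-disjoint trails of length three. Choose $K$ of them, $x_ky_kz_kt_k$, that are compatible in each position. Merge their first, middle, and last edges into hubs $h_1,h_2,h_3$.

Take four unused indices. If two of their vertices $y_k$ coincide, they form a bundle of size two in $h_2$. Otherwise apply Lemma 8 with $h=h_2$, $h'=h_1$, and $Z_k=\{y_k\}$. This creates such a bundle and preserves covering and all degrees. In either case, mark the two indices involved as used. As $K=2w^2+2$, we can create $w^2$ disjoint bundles in this way. Do the same for the other side of $h_2$, using the vertices $z_k$ and the hub $h_3$.

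Lemma 7 with $c=2$ now splits off two copies of an edge from $h_2$. Lemma 6 turns the remaining hubs into edges. We have enlarged $G$ by one edge and reduced $|F'|$ by two, a contradiction. ∎

**LEMMA 11.** *Let $F$ be an $H$-graph covering $2p$. Then $p$ is covered by an $H$-graph with at most $|F|/2+53\rho^3$ edges. After deleting at most $106\rho^3$ of these edges, every vertex $v$ has degree at most $d_F(v)$.*

*Proof.* Apply Lemma 9. Each hub has even degree and has all its neighbors in one component of $H$. So the odd vertices can be paired within components. Join the pairs by shortest paths, forming an $H$-graph $J$. By Observation 1 and $\nu(H)<\rho$, we have $|J|\le101\rho^3$.

After adding $J$, Lemmas 6 and 10 give a cover $2G+F'$ of $2p$. Then $G+F'$ covers $p$ and has $(|F|+|J|+|F'|)/2$ edges. Its degree at $v$ is at most $d_F(v)+(d_J(v)+d_{F'}(v))/2$. Both claims follow from $|J|+|F'|\le106\rho^3$. ∎

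**THEOREM 12.** *If $p$ is $w$-plain, then $\mathrm{gap}(p,H)\le106\rho_w(H)^3\le2^{O(\varphi(H)+w^2)}$.*

*Proof.* Let $x$ be an optimal fractional solution. Then $\lceil2^jx\rceil$ covers $2^jp$. Applying Lemma 11 $j$ times gives a cover of $p$ with at most $\mathrm{LP}(p,H)+2^{-j}|E(H)|+106\rho^3$ edges. Let $j\to\infty$ and use Lemma 2. ∎

### 4.3. Hosts without large matchings.

The edges of a half graph cannot be merged. However, the tails of one block of consecutive edges can be merged with the heads of the preceding block. The next lemma shows that such a shift is cheap on a suitable subsequence. It does not involve $H$.

**LEMMA 13.** *For every $\lambda\ge4$ there is an $M$ with the following property. Let a system $D$ cover $q$ and contain a sequence of $M$ hubs of size one. Then there is a subsequence $I$ of length $\lambda^2$ for which the following operation preserves covering. Cut $I$ into $\lambda$ consecutive blocks of length $\lambda$, with tails $A_j$ and heads $B_j$ in block $j$. Replace $I$ by the hubs $g_j=(A_{j+1},B_j)$, $1\le j<\lambda$, together with at most $12\lambda$ copies of edges of $I$.*

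*Proof.* The copies are all edges of the first and last blocks, four edges of each other block, and $3\lambda$ further copies of each of the first and last edges of $I$.

Suppose that every $I$ fails, and let $X_I\subseteq V$ be a violated set. It is positive. Its *pattern* records, for each position in $I$, whether the tail and the head lie in $X_I$. By Ramsey's theorem for $\lambda^2$-tuples, we may pass to $3\lambda^2+2$ edges, numbered consecutively, on which all $I$ have the same pattern.

Let $c$ be the number of edges of $I$ crossing $X_I$, and let $c'$ be the contribution of the new hubs and copies to this cut. Both depend only on the pattern. With $\tau=\sum_{g\in D}d_g-q$, we have $0\le\tau(X_I)<c-c'$.

Place the hubs $g_j$ on the two sides of the cut so as to attain $c'$. If they are all on one side, each crossing edge of an inner block has an end separated from its hub. Then $c'\ge c$, which is false. So two consecutive hubs are separated. The copies join them by four edge-disjoint paths. Hence $c'\ge4$, and

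$$0\le\tau(X_I)<c-4.\tag{9}$$

Say that the pattern *changes at $i$* if its entries $i$ and $i+1$ differ. Suppose that it changes at $i$ and at some $j\ge i+2$. Take $I=(3,6,\dots,3\lambda^2)$. Form $I'$ by replacing the entries $(3i,3i+3)$ by either $(3i-1,3i)$ or $(3i+3,3i+4)$, and likewise at $j$. At each of the two places, one choice forces a vertex into $X_I\setminus X_{I'}$ and the other forces a vertex into $X_{I'}\setminus X_I$. So we can make the two sets incomparable. At least $c-4$ edges join their intersection to the complement of their union. By (2), $\tau(X_I)+\tau(X_{I'})\ge2(c-4)$, contrary to (9).

Thus the pattern is constant on an initial and on a final segment, which together miss at most one position. As $c>4$, the first or last edge of $I$ crosses $X_I$, and its copies contribute at least $3\lambda$ to $c'$. For all but at most three blocks $j$, blocks $j$ and $j+1$ exist and lie in the same segment. For those, $d_{g_j}(X_I)$ equals the number of crossing edges in block $j$. Hence $c'\ge c$, a contradiction. ∎

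We use the packing lemma [7] in the following form. Take a set family of VC-dimension at most $f$ and a probability measure on its ground set. The family can be partitioned into a number of classes bounded in terms of $f$ and $\delta$, so that any two sets in a class have symmetric difference of measure at most $\delta$.

**LEMMA 14.** *For all $f$, $w$, and $\varepsilon>0$ there is a $C$ with the following property. If $\nu(H)\le f$ and an $H$-graph $F$ covers $2p$, then $\mathrm{OPT}(p,H)\le(1+\varepsilon)|F|/2+C$.*

*Proof.* Fix a small $\eta>0$ and an integer $\lambda\ge\max\{4,1/\eta\}$, and take $M$ from Lemma 13. By Ramsey's theorem there is an $R=R(M,f)$ such that any $R$ arcs of $H$ include $M$ that can be ordered with every tail adjacent to all earlier heads. Put $\delta=\eta/(4R)$. We may assume that $|F|\ge2R/\eta$, since $F$ itself covers $p$.

Orient each $e\in F$ as $(a_e,b_e)$. The neighborhoods in $H$ have VC-dimension at most $f$, because a shattered set gives a semi-induced matching of the same size. So the heads can be partitioned into boundedly many classes such that, for $u,v$ in one class,

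$$|\{e\in F: a_e\in N_H(u)\triangle N_H(v)\}|\le\delta|F|.\tag{10}$$

By Observation 1, we may assume that each class lies in one component of $H$.

*Rounding in an auxiliary host.* For each $e\in F$, add to $V$ a new copy $e^+$ of $a_e$ and a new copy $e^-$ of $b_e$. Let $p^*$ agree with $p$ on the sets that separate no vertex from its copies, and let it be $0$ elsewhere. This function is symmetric crossing supermodular and $w$-plain.

Let $H^*$ join $e^+$ to $g^-$ whenever $b_e$ and $b_g$ lie in the same class. Its edges form boundedly many complete bipartite graphs, so $\varphi(H^*)$ is bounded. The matching $\{e^+e^-:e\in F\}$ covers $2p^*$.

Apply Lemma 11 and identify the copies with their originals. We get a cover of $p$ with at most $|F|/2+C_1$ edges, where $C_1$ depends only on $f,w,\eta$. These edges need not lie in $H$, but each has its ends in one component of $H$. All but $C_1$ of them can be written as $\bar e=(a_e,\bar b_e)$ for distinct $e\in F$, with $\bar b_e$ in the class of $b_e$.

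*Returning to $H$.* Suppose that at least $\eta|F|$ of the edges $\bar e$ are still untreated. Call an ordered pair $(e,g)$ *bad* if $a_e$ is adjacent to exactly one of $b_g$ and $\bar b_g$. By (10), each $g$ is second in at most $\delta|F|$ bad pairs. So there are at least $\eta|F|/(2\delta|F|+1)\ge R$ untreated edges among which no pair of distinct edges is bad.

By the choice of $R$, some $M$ of them can be ordered so that $a_e\bar b_g\in E(H)$ whenever $g$ precedes $e$. Apply Lemma 13 to this sequence. It treats $\lambda^2$ edges, and the hubs $g_j$ are $H$-hubs. Repeat as long as possible. There are at most $|F|/\lambda^2$ rounds.

At most $\eta|F|$ hubs $g_j$ are created. Lemma 7 with $c=1$ reduces each of them to size less than $w^2$ by splitting off edges of $H$. Replace what remains of each by all edges between its sides. This takes at most $w^4$ edges per hub and decreases no cut.

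At most $13\eta|F|+C_1$ edges outside $H$ are left. Replace each by a path in $H$ of length at most $3f$. The resulting $H$-graph covers $p$ and has at most $|F|/2+(w^4+39f)\eta|F|+(3f+1)C_1$ edges. Choose $\eta$ small enough. ∎

**THEOREM 15.** *For fixed $f$ and $w$, we have $\mathrm{gap}(p,H)=o(n)$, uniformly over all $w$-plain $p$ and all $H$ with $\nu(H)\le f$.*

*Proof.* Take $x$ from Lemma 5. Put $G=\lfloor x\rfloor$ and $y=x-\lfloor x\rfloor$, and let $\|y\|\le2n$ be the sum of the entries of $y$. By Corollary 4, $p'=p-d_G$ is $w$-plain. The graph $\lceil2^jy\rceil$ covers $2^jp'$ and has at most $2^j\|y\|+2n$ edges. Applying Lemma 14 $j$ times and adding $G$ gives

$$\mathrm{gap}(p,H)\le(1+\varepsilon)^j\bigl(\|y\|+2^{1-j}n\bigr)-\|y\|+C',$$

where $C'$ depends only on $f,w,\varepsilon,j$. Choose $j$ large and then $\varepsilon$ small. ∎

## 5. Lower bounds and main theorem.

### 5.1. Constructions.

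A *chain graph* is a bipartite graph in which the neighborhoods of one color class are nested. It has $\nu\le2$, and it is an induced subgraph of every sufficiently large bipartite half graph. We need the following one-sided discrepancy bound.

**THEOREM 16** (Newman and Nikolov [14, Lemma 2 and Corollary 2]). *For every $j\ge1$ there are three linear orders on a set of $3^j$ elements with the following property. For every $\pm1$ coloring $\chi$ with total sum $\Delta$, there are prefixes $P_1,P_2,P_3$ of the respective orders with $\chi(P_1)+\chi(P_2)+\chi(P_3)\ge j+2-2|\Delta|$.*

**LEMMA 17.** *Let $j\ge1$ and $k=3^j+1$. There are a connected graph $G$ and a chain graph $H$ on the same $4k+2$ vertices such that making $G$ $k$-edge-connected with edges of $H$ has gap at least $(j-2)/12$.*

*Proof.* Append one new element to all three orders of Theorem 16. This gives a set $U$ of even size $k$. The vertices are $z',z''$ for $z\in U$, then $l_i,r_i$ for $1\le i\le k/2$, and $c_0,\dots,c_{k+1}$. The edges of $H$ are

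- $l_iz'$, if $z$ is among the last $2i$ elements of the first order;
- $r_iz''$, if $z$ is among the first $2i$ elements of the second order;
- all pairs $l_ir_{i'}$.

The vertices $c_i$, $z'$, and $r_i$ form a color class with nested neighborhoods, so $H$ is a chain graph.

Let $z_1,\dots,z_k$ be the third order. The graph $G$ is a tree with the following multiplicities:

- $k/2$ on each $c_ic_{i+1}$;
- $k-1$ on each $l_ic_0$, $r_ic_{k+1}$, and $c_iz_i'$;
- $k$ on each $z'z''$.

A cut that contains two different tree edges has size at least $k$. So the new edges have exactly two tasks. Each of the sets $\{l_i\}$, $\{r_i\}$, and $\{z',z''\}$ must be left by a new edge. The cut defined by each tree edge $c_ic_{i+1}$ must be crossed by $k/2$ new edges.

Put weight $1/2$ on $l_iz'$ for the elements $z$ in positions $2i-1$ and $2i$ from the end of the first order. Put weight $1/2$ on $r_iz''$ for the elements in positions $2i-1$ and $2i$ of the second order. For every $z$, exactly one of its two weighted edges crosses the cut of $c_ic_{i+1}$. So this solution is feasible, and $\mathrm{LP}\le k$.

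Now take an integer solution with $k+g$ edges. Choose one edge leaving each pair $\{z',z''\}$. These $k$ edges are distinct. Put $\chi(z)=1$ if the chosen edge is at $z'$, and $\chi(z)=-1$ otherwise.

At least $i-g$ of the vertices $l_1,\dots,l_i$ meet chosen edges. So the last $2i$ elements of the first order have sum at least $-2g$. Likewise, the first $2i$ elements of the second order have sum at most $2g$. In particular, $|\chi(U)|\le2g$. It follows that all prefixes of the first and second orders have sums at most $4g+1$ and $2g+1$, respectively.

For $P=\{z_1,\dots,z_i\}$, the number of chosen edges in the cut of $c_ic_{i+1}$ is $(k+\chi(U))/2-\chi(P)$. This is at least $k/2-g$, so $\chi(P)\le2g$.

Finally, the sum $\Delta$ over the original $3^j$ elements satisfies $|\Delta|\le2g+1$. Theorem 16 gives $j-4g\le8g+2$. ∎

The next example is the usual odd cycle obstruction.

**LEMMA 18.** *If $H$ consists of $3m$ disjoint edges and an isolated vertex $o$, then some $2$-edge-connectivity augmentation instance with host $H$ has gap at least $m/2$.*

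*Proof.* Group the edges into triples, and write each triple as $x_1y_2,\ x_2y_3,\ x_3y_1$. Let $G$ contain two copies of $x_iy_i$ and one edge $ox_i$ for $i=1,2,3$. The task is to leave every set $\{x_i,y_i\}$ by a new edge. Weight $1/2$ on all edges of $H$ is feasible, while an integer solution needs two edges from each triple. ∎

### 5.2. Main theorem.

Let $\mathcal H$ be a class of graphs closed under isomorphism and induced subgraphs, and fix $w\ge3$. Let $\gamma(n)$ be the supremum of $\mathrm{gap}(p,H_{\mathcal P})$ over all $H\in\mathcal H$ with at most $n$ vertices, all partitions $\mathcal P$, and all $w$-plain $p$ for which the instance is feasible.

**THEOREM 19.**

1. *If $\varphi$ is bounded on $\mathcal H$, then $\gamma(n)=O(1)$.*
2. *If $\varphi$ is unbounded and $\nu$ is bounded on $\mathcal H$, then $\gamma(n)=\Omega(\log n)$ and $\gamma(n)=o(n)$.*
3. *If $\nu$ is unbounded on $\mathcal H$, then $\gamma(n)=\Theta(n)$.*

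*The same holds if $p$ ranges only over $k$-edge-connectivity augmentation instances of graphs, with arbitrary $k\ge2$.*

*Proof.* The upper bounds follow from Observation 1 together with Theorem 12, Theorem 15, and Lemma 5, respectively.

In case 2, the class has arbitrarily large semi-induced half graphs. In case 3, it has arbitrarily large semi-induced matchings. In a fooling set the tails are distinct and so are the heads. Hence each arc meets at most two others, and we may keep a third of the arcs so that they are vertex-disjoint.

Restrict the host to any subset of their ends, and let $\mathcal P$ separate tails from heads. In case 2, every chain graph arises as $H_{\mathcal P}$ in this way. In case 3, every host of Lemma 18 does. Lemmas 17 and 18 and Corollary 4 complete the proof. ∎

### 5.3. The role of flat subpartitions.

Let $|U|=N\ge4$ be even, let $o\in U$, and let $V=U\cup\{u,v\}$. Let $H$ be a balanced complete bipartite graph on $U$ together with the edge $uv$. This host is defined by two partitions.

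Put $p=N$ on $\{u\}$, $\{v\}$, and their complements. Put $p=1$ on the nonempty proper subsets that do not split $\{o,u,v\}$, and $p=0$ elsewhere. Singletons cross no set, so $p$ is symmetric crossing supermodular.

A cover needs $N$ copies of $uv$ and a spanning tree of $U$, so $\mathrm{OPT}=2N-1$. Half of a Hamiltonian cycle of $U$ shows that $\mathrm{LP}\le3N/2$. Also $\dim(p)\le|V|=N+2$. Thus, without a bound on flat subpartitions, even $\max\{\mathrm{LP},\dim(p)-1\}$ can be off by $\Omega(n)$.

## 6. Applications.

### 6.1. Several partition constraints.

Let $\Gamma_w(t)$ be the supremum of the gap over $w$-plain functions when every edge must be separated by each of $t$ given partitions.

**THEOREM 20.** *For all $t\ge1$ and $w\ge3$,*

$$\tfrac12\left\lfloor\frac{2^{t-1}-1}{3}\right\rfloor\le\Gamma_w(t)\le106\,(2w^2+2)^3\,2^{144t}.$$

*The lower bound holds already for $2$-edge-connectivity augmentation.*

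*Proof.* The upper bound follows from Theorem 12 and Lemma 2. For the lower bound, partition $\{0,1\}^t$ by each of its coordinates. The allowed pairs form a matching with $2^{t-1}$ edges. Keep $3m$ of these edges and one end of another, where $m=\lfloor(2^{t-1}-1)/3\rfloor$, and apply Lemma 18. ∎

### 6.2. Forbidden pairs.

Suppose that, besides a partition constraint, the new edges must avoid a given graph with no $K_{s,s}$ subgraph. Examples are planar graphs and graphs of bounded degree. A large semi-induced matching or half graph has $K_{s,s}$ in its complement. So $\varphi$ is bounded, and for $w$-plain functions the gap is bounded in terms of $s$ and $w$.

### 6.3. Hypergraphs.

Let $p=k-d_{\mathcal G}$ on nonempty proper subsets, where $k\ge2$ and the hypergraph $\mathcal G$ has rank at most $w$. Then $p$ is $w$-plain, so all our upper bounds apply.

Indeed, for a flat subpartition, the cut function of each hyperedge satisfies (5), by the same argument as for hubs. As $k\ge2$, some hyperedge $e$ leaves $W_1$. If $e$ missed a member, say $W_2$, then (5) would give $e\subseteq W_1\cup W_3$ and $e\subseteq W_1\cup W_4$. This is impossible. So $e$ meets every member, and there are at most $w$ members.

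## 7. Algorithm and complexity.

For $k$-edge-connectivity augmentation of a graph $G$, $k\ge2$, a solution with at most $\mathrm{LP}+106\rho_3(H)^3+1$ edges can be found in polynomial time.

Solve the cut relaxation by the ellipsoid method, and take the least $j$ with $2^j\ge n^2$ in the proof of Theorem 12. Store small hubs with multiplicities. A system $D$ covers $2^ip$ exactly when $2^iG+D$ is $2^ik$-edge-connected between the vertices of $V$, which maximum flows decide.

Each step in Lemma 9 or Lemma 10 replaces a bounded number of small hubs by small hubs of the same total size. It lowers the number of odd vertices, or the number of pairs of odd multiplicity, respectively. Exhaustive search therefore finds such a step whenever the bound of the lemma is not yet met. Each of the $j$ halvings takes $O(n^2)$ steps.

## 8. Conclusion.

For functions with bounded flat subpartitions, we characterized the hereditary classes of hosts in which partition constrained covering has bounded gap, and those in which it has sublinear gap. In particular, the additive constant of [3] persists for any fixed number of partitions but must grow exponentially with that number. It is lost already for chain graphs.

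We have not determined the order of the gap in the middle case of Theorem 19, nor the base of the exponential in Theorem 20. Our bounds also do not give an exact formula for the optimum.
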